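# Validity and Failure of the ODE Method for Recursive Estimation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** The recursive maximum likelihood (RML) estimator of a Hidden Markov Model is usually analyzed by freezing the parameter and passing to an ODE. We show that this method can give the wrong answer under the Doeblin condition. We construct a correctly specified model with a countable Doeblin chain, positive binary read-outs and a smooth, strictly concave limiting log-likelihood. Its frozen filters forget finitely supported initial laws exponentially fast. Yet from an interval of initial values, RML with gain $(n+n_0)^{-\alpha}$, $0<\alpha\le1$, oscillates forever away from the true parameter, with probability tending to one as $n_0\to\infty$. In the other direction, we justify the method for gains of order $1/n$ on a compact box, under multiplicative drift, local Doeblin and score growth conditions. The state space may be non-compact, and the data need only be stationary and ergodic with suitable first moments. For an irreducible aperiodic countable chain, the averaging theorem holds for all smooth, uniformly positive finite read-outs and all stationary ergodic data exactly when the chain is super-exponentially recurrent.

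## I. INTRODUCTION

The RML estimator of a Hidden Markov Model (HMM) updates the parameter, the filter and the filter derivative once per observation, see LeGland and Mevel [12]. The filter is therefore computed from outdated parameter values. The ODE method [13], [11], [2] asserts that this does not matter asymptotically, so that the estimator follows the gradient flow of the limiting log-likelihood.

Gerencsér, Molnár-Sáska and Orlovits [7] approached this assertion through Doeblin chains driving uniformly exponentially stable systems. They applied it to finite HMMs with positive entries. Further convergence results for finite state spaces are due to Krishnamurthy and Yin [10] and Tadić [15]. For continuous state spaces, Tadić and Doucet [16] assume transition and read-out densities bounded above and away from zero, and data generated by a uniformly ergodic model. Surace and Pfister [14] treat diffusions, assuming ergodicity of the state, the filter and its derivative. Meanwhile the algorithm is run on non-compact models such as stochastic volatility [3], for which the off-line estimator is known to converge even on misspecified ergodic data [6].

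This paper asks what the hidden chain must satisfy for the ODE to describe the algorithm on the whole parameter set. There are three results.

1. The Doeblin condition is not enough. RML can fail in a correctly specified model whose ODE is globally asymptotically stable at the true parameter (Theorem 6.1).
2. A multiplicative drift condition, together with local Doeblin and score growth conditions, is enough for gains of order $1/n$ (Theorem 4.1). No mixing of the data and no stability of the filter derivative is assumed. Stochastic volatility is covered.
3. For countable chains, super-exponential recurrence is necessary and sufficient for Theorem 4.1 to hold for all regular read-outs and all stationary ergodic data (Theorem 5.2).

Multiplicative drift conditions come from large deviation theory [4], [9], and were used in filtering by Whiteley [17]. The comparison of two conditional chains on local Doeblin sets is adapted from [8], [5], [6]. The final Lyapunov argument is standard [1]. The new points are the mechanism of the counterexample and an estimate of the cumulative score that holds for all parameter sequences at once. The longer proofs are collected in the Appendix.

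## II. HIDDEN MARKOV MODELS

Let the state space $\mathcal X$ and the read-out space $\mathcal Y$ be Polish, with $\sigma$-finite reference measures. The reference measure on $\mathcal X$ is denoted by $\rho$. The parameter set $\Theta\subset\mathbb R^d$ is a product of compact intervals.

In the model, $X_0$ has a fixed law $\mu$. Given the past and $X_{n-1}=x$, the pair $(X_n,Y_n)$ has density
$$k_\theta(x,x',y)=q(x,x')\exp c_\theta(x,x',y).$$
Here $q\ge0$ is fixed, and $c_\theta$ is finite and continuously differentiable in $\theta$. The usual case is $k_\theta=q_\theta(x,x')b_\theta(x',y)$, with $q$ recording the forbidden transitions.

*Definition 2.1:* A kernel $Q$ satisfies the one-step Doeblin condition if $Q(x,\cdot)\ge\delta\nu$ for all $x$, with some $\delta>0$ and some probability measure $\nu$.

For a sequence $\vartheta=(\vartheta_j)$ in $\Theta$ and a window $[u,v]$, define the posterior law
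$$P^\vartheta_{u,v}(dx_u\dots dx_v)\ \propto\ \mu(dx_u)\prod_{j=u+1}^v k_{\vartheta_j}(x_{j-1},x_j,Y_j)\rho(dx_j). \tag{1}$$
Its expectation is $E^\vartheta_{u,v}$, while $\mathbb E$ denotes expectation over the data. Put
$$s_j=\nabla c_{\vartheta_j}(X_{j-1},X_j,Y_j),\qquad S_n(\vartheta)=E^\vartheta_{0,n}\sum_{j=1}^n s_j .$$
If $\vartheta_j\equiv\theta$, then $S_n=\nabla\log L_n(\theta)$ by Fisher's identity, where $L_n$ is the likelihood.

## III. ON-LINE ESTIMATION

Start from $p_0=\mu$, $\dot p_0=0$ and $\theta_1\in\Theta$. With $k$ and $\nabla c$ evaluated at $(\theta_n,x,x',Y_n)$, set
$$p_n(dx')=z_n^{-1}\int p_{n-1}(dx)\,k\,\rho(dx'),$$
$$\nu_n(dx')=z_n^{-1}\int\big(\dot p_{n-1}(dx)+\nabla c\;p_{n-1}(dx)\big)\,k\,\rho(dx'),$$
where $z_n$ normalizes $p_n$. The RML algorithm is
$$H_n=\nu_n(\mathcal X),\qquad \dot p_n=\nu_n-H_np_n,\qquad \theta_{n+1}=\Pi(\theta_n+\gamma_nH_n), \tag{2}$$
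with $\Pi$ the projection onto $\Theta$. Thus $p_n$ obeys the Baum equation and $\dot p_n$ its differentiated form.

*Lemma 3.1:* Whenever the integrals exist, $H_1+\dots+H_n=S_n(\theta_1,\dots,\theta_n)$.

*Proof:* Suppose that $\dot p_{n-1}(A)=E_{0,n-1}[(\sum_{j<n}s_j-S_{n-1})1_A(X_{n-1})]$. Then $\nu_n(A)=E_{0,n}[(\sum_{j\le n}s_j-S_{n-1})1_A(X_n)]$. Hence $H_n=S_n-S_{n-1}$, and the formula for $\dot p_n$ follows. ∎

## IV. THE ODE METHOD UNDER MULTIPLICATIVE DRIFT

In this section and the next, $(Y_n)_{n\in\mathbb Z}$ is any stationary ergodic process. It need not come from the model. A function $a\ge0$ on $\mathcal Y$ is called integrable if $\mathbb Ea(Y_0)<\infty$.

Let $V,W:\mathcal X\to[0,\infty)$ be measurable, let $C_R=\{W\le R\}$, and let $a$ be integrable. The following bounds are required for all parameter values and read-outs.

*Condition 4.1 (Drift):* We have $\mu(e^{V+W})<\infty$ and
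$$\int k_\theta(x,x',y)e^{V(x')+W(x')}\rho(dx')\le e^{V(x)+a(y)}. \tag{3}$$

Write $k^{(n)}(x_0,x_n)$ for the integral of $\prod_{j=1}^nk_{\vartheta_j}(x_{j-1},x_j,y_j)$ over the intermediate states.

*Condition 4.2 (Local Doeblin sets):* For every sufficiently large $R$, we have $\rho(C_R)>0$, and $V$ is bounded on $C_R$. Moreover, there are an integer $m(R)$ and an integrable $a_R$ such that
$$k_\theta(x,x',y)\le e^{V(x)+a_R(y)}\qquad(x\in\mathcal X,\ x'\in C_R), \tag{4}$$
$$k^{(n)}(x,x')\ge\exp\Big(-a_R(y_1)-a_R(y_n)-\sum_{j=1}^na(y_j)\Big)\qquad(x,x'\in C_R,\ n\ge m(R)). \tag{5}$$

*Condition 4.3 (Scores):* For some constant $B$,
$$|\nabla c_\theta(x,x',y)|\le B(W(x)+W(x'))+a(y).$$

*Theorem 4.1:* Assume Conditions 4.1–4.3, and let $\gamma_n=\gamma/(n+n_0)$ with $\gamma>0$ and $n_0\ge0$. There is a non-random $C^1$ function $\ell$, with gradient $h$, such that the following hold almost surely for every $\theta_1\in\Theta$.

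(a) $n^{-1}\nabla\log L_n(\theta)\to h(\theta)$ uniformly on $\Theta$.

(b) The algorithm (2) follows the projected ODE $\dot\theta=h(\theta)$, in the sense that
$$\lim_{m\to\infty}\ \max_{m\le n\le2m}\Big|\sum_{j=m}^n\gamma_j\big(H_j-h(\theta_j)\big)\Big|=0 .$$

(c) Let $\mathcal S=\{\theta:\Pi(\theta+h(\theta))=\theta\}$ be the set of stationary points. If $\ell(\mathcal S)$ has empty interior, then $\ell(\theta_n)$ converges and $\operatorname{dist}(\theta_n,\mathcal S)\to0$. In particular, $\theta_n\to\theta^*$ if $\mathcal S=\{\theta^*\}$.

*Proof:* See the Appendix.

The hypothesis in (c) holds if $\mathcal S$ is countable. By Sard's theorem it also holds if $\ell\in C^d$, and so always when $d=1$.

## V. VERIFICATION OF THE CONDITIONS

### A. Hidden autoregressions

*Theorem 5.1:* Let $X_n=f_\theta(X_{n-1})+\Sigma_\theta\epsilon_n$ in $\mathbb R^p$, with standard Gaussian noise, invertible $\Sigma_\theta$ and Gaussian $\mu$. Let $f$, $\Sigma$ and the read-out density $b>0$ be $C^1$ in $\theta$. Suppose that, for some $r<1$, some $C$ and some integrable $a$,
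$$|f_\theta(x)|\le r|x|+C,\qquad|\nabla_\theta f_\theta(x)|\le C(1+|x|),$$
$$\log b_\theta(x,y)\le C|x|+a(y),\qquad|\nabla_\theta\log b_\theta(x,y)|\le C|x|^2+a(y).$$
Suppose also that on each bounded set of states, $|\log b_\theta(x,y)|$ has an integrable bound, uniformly in $\theta$. Then Conditions 4.1–4.3 hold.

*Proof:* Fix $r<r_1<1$. For small $\eta>0$, Gaussian integration gives
$$\int q_\theta(x,x')e^{\eta|x'|^2+C|x'|}dx'\le C'e^{\eta r_1^2|x|^2}.$$
Take $V=\eta r_1^2|x|^2$ and $W=\eta(1-r_1^2)|x|^2$. After enlarging $a$, this yields Condition 4.1. Since $q_\theta$ is bounded, (4) holds. For (5), restrict the intermediate states to the unit ball. Finally, $\nabla\log q_\theta$ grows at most quadratically. ∎

An example is the stochastic volatility model
$$X_n=\omega+\phi X_{n-1}+\sigma\epsilon_n,\qquad Y_n=e^{X_n/2}\xi_n,$$
with independent standard Gaussian noises. Here $(\omega,\phi,\sigma)$ ranges over a compact box in which $|\phi|<1$ and $\sigma>0$. Theorem 4.1 applies when this model is fitted to any stationary ergodic data with $\mathbb EY_0^2<\infty$.

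### B. Countable chains

Let $Q$ be irreducible and aperiodic on a countable set, and let $\mu$ be concentrated at a state $o$. For a finite set $F\ni o$, put
$$\kappa(F)=-\limsup_n\frac1n\log\max_{x\in F}P_x(X_1,\dots,X_n\notin F),\qquad\kappa_\infty=\sup_F\kappa(F).$$

*Definition 5.1:* The chain is *super-exponentially recurrent* if $\kappa_\infty=\infty$. A family $b_\theta(x,y)$ on a finite read-out space is *regular* if it is bounded away from zero and is $C^1$ in $\theta$ with bounded gradient.

The first notion is a form of Wu's hyper-exponential recurrence [18]. A reflected random walk does not have this property, even if it is geometrically ergodic.

*Theorem 5.2:* The conclusions of Theorem 4.1 hold for $k_\theta=Qb_\theta$, for every regular family and every stationary ergodic data process, if and only if $Q$ is super-exponentially recurrent. If it is not, there is a regular binary family for which, on the constant data $Y_n\equiv0$, the sequence $n^{-1}\nabla\log L_n(\theta)$ has no limit at some $\theta$.

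*Proof:* See the Appendix.

## VI. FAILURE UNDER THE DOEBLIN CONDITION

The obstruction in Theorem 5.2 is that the ODE may not exist. We now show that it can exist, be globally stable, and still fail to describe the algorithm.

*Theorem 6.1:* There are a countable, irreducible, aperiodic chain satisfying the one-step Doeblin condition, a regular $C^\infty$ family of binary read-outs on a compact interval $\Theta$, and an interior point $\theta^*$ with the following properties. The chain and the filter start from a fixed state, and the data are generated under $\theta^*$.

(a) There is $\lambda<1$ such that, for any finitely supported initial laws $\mu,\mu'$, the filters with frozen parameter satisfy
$$\|p_n(\mu)-p_n(\mu')\|_{TV}\le C(\mu,\mu')\lambda^n$$
for all $\theta$ and all observation sequences.

(b) The frozen scores are uniformly bounded. Almost surely, $n^{-1}\log L_n$ converges with all derivatives to a function $\ell$ satisfying $\ell''<0$ on $\Theta$ and $\ell'(\theta^*)=0$.

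(c) There are a non-degenerate interval $I\subset\Theta$ and a number $\bar b<\theta^*$ with the following property. For every $\alpha\in(0,1]$ and $\theta_1\in I$, the algorithm (2) with $\gamma_n=(n+n_0)^{-\alpha}$ satisfies
$$\mathbb P\Big(\sup_n\theta_n\le\bar b\ \text{ and }\ \liminf_n\theta_n<\limsup_n\theta_n\Big)\to1\qquad(n_0\to\infty).$$
With probability tending to one, the projection is never used.

*Proof:* See the Appendix.

The hidden chain produces rare pulses of fixed shape and geometrically distributed size. An early part of a pulse fits the data well in one range of parameters, and a later part fits well in another. No frozen parameter can use both. The algorithm, however, crosses the two ranges in succession on its way to $\theta^*$. Its filter then accepts a pulse of length of order $1/\gamma_n$, and the resulting revision of past scores throws the estimate back. Lowering the gain only selects a longer pulse.

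This does not contradict [2] or [7]. The constant in (a) depends on the initial laws, whereas uniform exponential stability requires a single constant.

## VII. APPENDIX

### Proof of Theorem 4.1

On a fixed window, the unnormalized density in (1) integrates $\exp\sum_jW(x_j)$ uniformly in $\vartheta$, by (3). Its total mass is positive, by (5). By Condition 4.3 and the mean value theorem, this density is Lipschitz in $\vartheta$ in the $L^1$ norm weighted by $1+\sum_jW(x_j)$. Dominated convergence then shows that $E^\vartheta_{u,v}s_j$ is continuous in $\vartheta$. This also justifies Fisher's identity.

*Lemma 7.1:* There are an integer $m_0$, a partition of $\mathbb Z$ into finite intervals, and integrable variables $A_j\ge a(Y_j)$ with the following properties. The partition and $(A_j)$ are shift-covariant functions of the data. For every interval $I$ of the partition, every $\vartheta$, and every window with $v-u\ge m_0$,
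$$E^\vartheta_{u,v}\exp\sum_{j\in I\cap[u,v]}W(X_j)\le\exp\sum_{j\in I}A_j. \tag{6}$$

*Proof:* Write $a_j=a(Y_j)$. Fix a large $R>2\mathbb Ea_0$ with $\mu(C_R)>0$, and put $C=C_R$ and $m_0=m(R)$.

Let $u\le i<k\le v$ with $k-i\ge m_0$. Given $X_i=x\in C$ and $X_k\in C$, the expectation of $\exp\sum_{i<l<k}W(X_l)$ is a ratio. By (3) and (4), its numerator is at most $\exp(V(x)+\sum_{i<l<k}a_l+a_R(Y_k))$. Its denominator is bounded below by (5). Thus
$$E^\vartheta_{u,v}\Big[\exp\sum_{l=i}^kW(X_l);\ X_i,X_k\in C\Big]\le\exp\Big(e_i+e_k+2\sum_{i<l\le k}a_l\Big), \tag{7}$$
where $e_j=a_R(Y_j)+a_R(Y_{j+1})+\text{const}\ge0$.

After enlarging the constant, the restriction $X_i\in C$ can be dropped when $i=u$. To see this, integrate the numerator against $e^W\mu$ and the denominator against $\mu|_C$. Likewise, $X_k\in C$ can be dropped when $k=v$. In that case use only (3) in the numerator, and integrate (5) over $C$.

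Let $I=[p,p']$ meet the window. Let $i$ be the last visit to $C$ in $[u,p-m_0]$, or $u$ if there is none. Let $k$ be the first visit to $C$ in $[p'+m_0,v]$, or $v$ if there is none. Then $k-i\ge m_0$, and $W(X_l)>R$ at no fewer than $(p-m_0-i)^++(k-p'-m_0)^+$ times of $[i,k]\setminus I$.

Split according to $(i,k)$ and apply (7). The left side of (6) is then at most
$$4B^-_pB^+_{p'}\exp\sum_{l\in I}2(a_l+e_l),$$
where
$$B_p^-=\sum_{i\le p}\exp\Big(e_i+2\sum_{i<l<p}a_l-R(p-m_0-i)^+\Big),$$
$$B_p^+=\sum_{k\ge p}\exp\Big(e_k+2\sum_{p<l\le k}a_l-R(k-p-m_0)^+\Big).$$

These stationary variables are finite, by the ergodic theorem. Choose $M_0\ge1$ so that $\max(B_p^-,B_{p-1}^+)\le M_0$ has positive probability. Cut $\mathbb Z$ between $p-1$ and $p$ whenever this occurs, and set $A_l=2(a_l+e_l)+\log(4M_0^2)$. ∎

Let $D_j$ be the sum of the $A_l$ over the interval containing $j$. Then
$$E^\vartheta_{u,v}e^{W(X_j)}\le e^{D_j}. \tag{8}$$

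Define $\Delta_L$ as the supremum of $|E^\vartheta_{u,v}s_0-E^{\vartheta'}_{u',v'}s_0|$ over windows containing $[-L,L]$ and sequences with $|\vartheta_j-\vartheta'_j|\le1/L$ for $|j|\le L$. Each score is evaluated at its own parameter. By continuity in $\vartheta$, the variable $\Delta_L$ is measurable.

*Lemma 7.2:* $\Delta_L\to0$ almost surely.

*Proof:* Fix $\varepsilon>0$. Choose a large $R$ with $\mathbb P(e^{D_0-R}>\varepsilon)<1/4$, and put $C=C_R$ and $m=m(R)$.

Call a block $[i,i+m]$ *good* if $e^{D_i-R}$ and $e^{D_{i+m}-R}$ are at most $\varepsilon$, and the bounds (3)–(5) give $\delta\le k^{(m)}\le1/\delta$ on $C\times C$ for this block. For small $\delta$, this has positive probability. Choose $r$ with $(1-\delta^4)^{r/2}\le\varepsilon$. By ergodicity, we can select $r$ disjoint good blocks on each side of $[-m,m]$. Take $L$ so large that they all lie in $[-L,L]$.

Draw independent paths $X,X'$ from the two posteriors. Given the paths, mark the selected blocks independently. If all four endpoint states of a block lie in $C$, its marking probability is
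$$\frac{\delta^2}{k^{(m)}(X_i,X_{i+m})\,k'^{(m)}(X'_i,X'_{i+m})}\in[\delta^4,1].$$
Otherwise the probability is zero. By (8) and Markov's inequality, on each side at least half of the blocks have all endpoints in $C$, except with probability $8\varepsilon$. So both sides carry a mark, except with probability $18\varepsilon$.

Condition on the positions of the leftmost and rightmost marks. Integrating out the interiors of these two blocks cancels the denominators of their marking probabilities. The joint density then separates into an outer factor and two inner factors.

On the interval $[i,k]$ between the two blocks, $X$ therefore has the law $\Gamma^\vartheta_{i,k}$ with density proportional to
$$1_C(x_i)\,1_C(x_k)\prod_{i<j\le k}k_{\vartheta_j}(x_{j-1},x_j,Y_j).$$
Similarly, $X'$ has the law $\Gamma^{\vartheta'}_{i,k}$. There are finitely many possible pairs $(i,k)$. For each of them, $\Gamma^\vartheta_{i,k}(s_0)$ is uniformly continuous in $\vartheta$, by the argument preceding Lemma 7.1.

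By (8) and Condition 4.3, $s_0$ has a finite second moment bound that is independent of the window and of $\vartheta$. The Cauchy–Schwarz inequality now gives $\limsup_L\Delta_L\le C'\sqrt\varepsilon$, where $C'$ is finite and independent of $\varepsilon$. ∎

Consequently, the limit $\bar s_j(\theta)$ of $E^\theta_{u,v}s_j$, as $u\to-\infty$ and $v\to\infty$, exists and is stationary in $j$.

*Lemma 7.3:* The function $h(\theta)=\mathbb E\bar s_0(\theta)$ is well defined and continuous. Almost surely, uniformly in $\vartheta$ and $0\le m\le n\le N$,
$$|S_n(\vartheta)-S_m(\vartheta)|\le C(n-m)+o(N). \tag{9}$$
For each $\varepsilon>0$ there is $\eta>0$ such that, uniformly also in $\theta$,
$$|S_n(\vartheta)-S_m(\vartheta)-(n-m)h(\theta)|\le\varepsilon(n-m)+o(N) \tag{10}$$
whenever $|\vartheta_j-\theta|\le\eta$ for $m<j\le n$.

*Proof:* We use the ergodic theorem in the following form. The sum of an integrable stationary ergodic sequence over any subinterval of $[-2N,2N]$ differs from its mean by $o(N)$, uniformly. In particular, the partition intervals meeting $[0,N]$ have length $o(N)$. The finitely many windows $[0,m]$ with $m<m_0$ contribute bounded terms and are ignored.

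Call $j$ *regular* if $D_{j-1},D_j\le M$. For such $j$, we have $E^\vartheta_{u,v}|s_j|\le C_M:=(2B+1)M$.

Let $D_j^*$ be the maximum of $D$ over the interval containing $j$ and its two neighbors. If $j$ is irregular, then $D^*_{j-1}>M$ and $D^*_j>M$. Jensen's inequality in (6) and Condition 4.3 therefore give
$$\sum_{m<j\le n,\ j\text{ irregular}}E^\vartheta_{u,v}|s_j|\le\varepsilon_M(n-m)+o(N), \tag{11}$$
where $\varepsilon_M=(2B+1)\mathbb E[A_0;D_0^*>M]\to0$ as $M\to\infty$. This is uniform over all windows containing $[m,n]$.

The same bounds hold for $\bar s_j(\theta)$, so this variable is integrable. Put
$$\varepsilon_{M,L}=2\varepsilon_M+\mathbb E\min(\Delta_L,2C_M).$$
By Lemma 7.2, this tends to zero when first $L$ and then $M$ tends to infinity. For $|\theta-\theta'|\le1/L$, we have $|h(\theta)-h(\theta')|\le\varepsilon_{M,L}$. Hence $h$ is continuous.

Now write
$$S_n-S_m=\sum_{j\le m}\big(E^\vartheta_{0,n}s_j-E^\vartheta_{0,m}s_j\big)+\sum_{m<j\le n}E^\vartheta_{0,n}s_j .$$
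In the first sum, use (11) at irregular times, and the shifted $\Delta_L$ at regular times more than $L$ steps from the ends. The sum is bounded by $\varepsilon_{M,L}N+o(N)$. Since $M$ and $L$ are arbitrary, it is $o(N)$.

The second sum is bounded by $(C_M+\varepsilon_M)(n-m)+o(N)$, which proves (9). If $|\vartheta_j-\theta|\le1/L$ on $(m,n]$, it differs from $\sum_{m<j\le n}\bar s_j(\theta)$ by at most $\varepsilon_{M,L}(n-m)+o(N)$. Applying the ergodic theorem on a finite net in $\Theta$, and using the continuity of $h$, gives (10). ∎

*Lemma 7.4:* Let $x_{j+1}=\Pi(x_j+u_j)$ and $x'_{j+1}=\Pi(x'_j+u'_j)$ start from the same point. In each coordinate,
$$|x_n-x_n'|\le\max_{i\le n}\Big|\sum_{i\le j<n}(u_j-u_j')\Big|.$$

*Proof:* Projection onto an interval is monotone and 1-Lipschitz. So if $x_{j+1}-x'_{j+1}>0$, this difference is at most $x_j-x_j'+u_j-u_j'$. Sum from the last time the difference was non-positive, and then exchange the two sequences. ∎

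*Proof (Theorem 4.1):* Taking $m=0$ and $\vartheta$ constant in (10) gives (a). As a uniform limit of gradients, $h$ is the gradient of a function $\ell$.

For (b), take $\vartheta_j=\theta_j$. This is permitted because Lemma 7.3 holds for all sequences simultaneously. By Lemma 3.1, summation by parts and (9),
$$\Big|\sum_{m<j\le n}\gamma_jH_j\Big|\le C\gamma\frac{n-m}{m}+o(1),\qquad m\le n\le2m .$$

Given $\varepsilon$, choose $\eta$ as in (10), and so small that $h$ varies by at most $\varepsilon$ over distances $\eta$. By Lemma 7.4, there is $\zeta\in(0,1)$ such that, for large $m$, the estimate moves by at most $\eta$ between times $m$ and $(1+\zeta)m$.

Divide $[m,2m]$ into boundedly many such stretches. On each, apply (10) and sum by parts. The maximum in (b) is then at most $C'\varepsilon+o(1)$, with $C'$ depending only on $\gamma$.

For (c), define $\theta'_m=\theta_m$ and $\theta'_{j+1}=\Pi(\theta'_j+\gamma_jh(\theta_j))$ for $m\le j<2m$. By (b) and Lemma 7.4, $\theta'_j-\theta_j\to0$ uniformly. The steps $d_j=\theta'_{j+1}-\theta'_j$ satisfy $|d_j|\le C\gamma_j$ and $h(\theta_j)\cdot d_j\ge|d_j|^2/\gamma_j$. Hence
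$$\ell(\theta_n)-\ell(\theta_m)\ge\sum_{m\le j<n}|d_j|^2/\gamma_j-o(1),\qquad m\le n\le2m. \tag{12}$$

Near a point outside $\mathcal S$, some coordinate of $h$ is bounded away from zero and is not blocked by the boundary. There $|d_j|\ge c\gamma_j$. By compactness, for every compact $F$ disjoint from $\mathcal S$ there is $c_F>0$ such that
$$\ell(\theta_{2m})\ge\ell(\theta_m)+c_F\quad\text{if }\theta_m\in F\text{ and }m\text{ is large}. \tag{13}$$

Suppose that $\ell(\theta_n)$ does not converge. Choose a non-degenerate interval $[u,u']$ strictly between its lower and upper limits and disjoint from $\ell(\mathcal S)$. Apply (12), and (13) with $F=\ell^{-1}[u,u']$. If $\ell(\theta_m)\ge(u+u')/2$ at a large time $m$, the same holds at every time $2^km$, and $\ell(\theta_n)\ge u$ in between. This is a contradiction.

Thus $\ell(\theta_n)$ converges, and (13) excludes limit points outside $\mathcal S$. ∎

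### Proof of Theorem 5.2

For a finite chain, take $V=W=0$. Assume from now on that $\mathcal X$ is infinite. Put
$$Z_n(f)=E_o\exp\sum_{j=1}^nf(X_j),\qquad G(f)=\sum_{n\ge0}Z_n(f).$$

*Lemma 7.5:* There is a function $f$ with $-1\le f<\kappa_\infty$, with $f(x)\to\kappa_\infty$ as $x$ leaves every finite set, and with $G(f)<\infty$.

*Proof:* Take $-1=u_0<u_1<\dots$ increasing to $\kappa_\infty$, and let $f_0\equiv-1$. Suppose that $f_k\le u_k$ and $G(f_k)<\infty$.

Choose $F$ with $\kappa(F)>u_{k+1}$, and let $\tau$ be the return time to $F$. For $g\le u_{k+1}$ and $x,x'\in F$, the quantities
$$N_g(x,x')=E_x\big[e^{\sum_{j=1}^\tau g(X_j)};\tau<\infty,X_\tau=x'\big],\qquad r_g(x)=\sum_{n\ge0}E_x\big[e^{\sum_{j=1}^ng(X_j)};\tau>n\big]$$
are finite, and $G(g)=\sum_{i\ge0}(N_g^ir_g)(o)$. The matrix $N_{f_k}$ is irreducible and $r_{f_k}\ge1$. Its spectral radius is therefore less than one.

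Let $g$ equal $f_k$ on a finite set $F'$ and $u_{k+1}$ elsewhere. As $F'\uparrow\mathcal X$, dominated convergence gives $N_g\to N_{f_k}$ and $r_g\to r_{f_k}$. Hence $G(g)\to G(f_k)$. Choose $f_{k+1}=g$ with $G(g)\le G(f_k)+2^{-k}$, letting the successive sets $F'$ increase to $\mathcal X$. The increasing limit of the $f_k$ has the required properties. ∎

*Proof (Theorem 5.2):* Suppose that $\kappa_\infty=\infty$. Put
$$W=f+1,\qquad e^{V(x)}=\sum_{n\ge0}E_x\exp\sum_{j=1}^nf(X_j).$$
By irreducibility $V$ is finite, and $Qe^{V+W}\le e^{V+1}$. The sets $C_R$ are finite. By aperiodicity, $Q^n(o,o)\ge e^{-cn}$ for some $c$ and all large $n$. Paths through $o$ therefore give (5), with constant $a$ and $a_R$. The other conditions are immediate for regular families.

Suppose next that $\kappa_\infty<\infty$, and put $g=2f-\kappa_\infty$. This function is bounded, satisfies $g<f$, and tends to $\kappa_\infty$. Paths that avoid a large finite set after a bounded initial segment show that $\limsup n^{-1}\log Z_n(g)\ge0$.

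Let $\pi_n$ be the mean occupation measure of $X_1,\dots,X_n$ under the law tilted by $\exp\sum_j g(X_j)$. By Jensen's inequality,
$$n\,\pi_n(f-g)\le\log Z_n(f)-\log Z_n(g).$$
Hence, along a subsequence, $\pi_n(F)\to0$ for every finite $F$. We can therefore choose times $n_k\to\infty$ and disjoint finite sets $F_k$ with $\pi_{n_k}(F_k)\ge3/4$.

Let $A=\bigcup_kF_{2k}$, and define
$$b_\theta(x,0)=\exp\big(g(x)+\theta1_A(x)-\kappa_\infty-2\big),\qquad|\theta|\le1 .$$
This binary family is regular. On the data $Y_n\equiv0$ we have $n^{-1}\nabla\log L_n(0)=\pi_n(A)$, which does not converge. ∎

### Proof of Theorem 6.1

**The chain.** The states are $0$ and the pairs $(L,r)$ with $L\ge1$ and $1\le r\le108L$. The initial state is $0$. Put $\kappa=7.75$ and let $0<\delta\le1/2$.

- From $0$, the chain stays with probability $1-\delta$. It moves to $(L,1)$ with probability $\delta(e^\kappa-1)e^{-\kappa L}$.
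- From $(L,r)$ with $r<108L$, it moves to $(L,r+1)$ with probability $1-\delta$, and otherwise to $0$.
- From $(L,108L)$, it moves to $0$.

Thus $Q(x,0)\ge\delta$ for every $x$. A full excursion of size $L$ consists of *stage 1* ($L$ steps), a *gap* ($100L$ steps), *stage 2* ($L$ steps) and *stage 3* ($6L$ steps).

**The read-outs.** Fix a smooth $f$ supported in $[0,1]$, with $0\le f\le1$ and $\int f\ge0.95$. Put
$$\bar b=1402(1+\sup|f'|),\qquad K=\bar b+3,\qquad\beta=1/10800 .$$

Let $\bar\theta(t)$ be smooth and concave, equal to $t$ for $t\le103$, and with slope $\beta/K$ for $t\ge104$. Define $v>0$ by $\bar\theta'=v(\bar\theta)$. Let $\chi$ be smooth and non-increasing, equal to $\beta$ up to $\bar\theta(104)$, and equal to zero from $\bar\theta(105)$ on. Then
$$\int_{104}^{105}\chi'(\bar\theta(t))\,dt=-K. \tag{14}$$

Put $\varphi_0=0$. For the other states, let $\varphi_x(\theta)$ be:

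- $\chi(\theta)+f(\theta)$ in stage 1;
- $\chi(\theta)$ in the gap;
- $\chi(\theta)+f(\theta-101)$ in stage 2;
- $\chi(\theta)+1$ in stage 3.

Let $\sigma(z)=e^z/(1+e^z)$. For a small $\varepsilon>0$, define $\psi$ and $\theta^*>\bar b$ by
$$\psi'=v,\qquad\sigma(\psi(\bar b)+2)=\varepsilon,\qquad\sigma(\psi(\theta^*))=1-\varepsilon .$$
The read-out law is $b_\theta(x,1)=\sigma(\psi(\theta)+\varphi_x(\theta))$. With $K_1=1+\sup|\varphi_x'|$, take
$$\Theta=[-1402(1+K_1)-4,\ \theta^*+1].$$

We work with the gain $\gamma_n=\varepsilon^{-1}(n+n_0)^{-\alpha}$. Using $\sqrt\varepsilon\,\theta$ as the parameter converts it to the gain in the theorem. Note that
$$0\le1/\gamma_{n+1}-1/\gamma_n\le\varepsilon. \tag{15}$$

We first choose $\varepsilon$ small, then $\delta\le\varepsilon$ small, and finally $n_0$ large, with $\gamma_1\le\delta$. The constants $C$ and $O(\cdot)$ do not depend on these choices. The symbol $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in the other choices. Only $n_0$ depends on $\alpha$.

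**Pulse weights.** A *pulse* $(s,L,r)$ is an excursion of size $L$ occupying the times $s+1,\dots,s+r$. It may be complete, interrupted, or still running at the horizon. We say that it *ends* at $s+r$.

Let $g_j=b_{\theta_j}(X_j,Y_j)/b_{\theta_j}(0,Y_j)$, and let $\xi_j$ be the derivative of $\log g_j$ in $\theta_j$. We always have $\log g_j\le\varphi_{X_j}(\theta_j)$ and $|\xi_j|\le K_1$. For $\theta_j\le\bar b$,
$$\log g_j=Y_j\varphi_{X_j}(\theta_j)+O(\varepsilon),\qquad\xi_j=Y_j\varphi'_{X_j}(\theta_j)+O(\varepsilon). \tag{16}$$

Relative to the path that stays at $0$, the posterior weight of a path is the product of the weights of its pulses,
$$w=c\,\delta e^{-\kappa L}\prod_{j=s+1}^{s+r}g_j .$$
Here $c\le4e^\kappa$, and $c\ge1$ for a complete pulse. Deleting a specified pulse is an injective operation on paths. Therefore *the posterior probability of a pulse is at most its weight*. This remains true after conditioning on state $0$ at the horizon.

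For a given pulse, let $n_1$ count its stage 1 steps with $\theta_j\in[0,1]$. Let $n_2$ count its stage 2 steps with $\theta_j\in[101,102]$, and let $n_3$ count its stage 3 steps. Since $108\beta=0.01$,
$$w\le C\delta\exp(n_1+n_2+n_3-7.74L).$$
Call the pulse *heavy* if $n_1+n_2+n_3>7.7L$, and *light* otherwise. Then
$$w\le C\delta e^{-0.04L}\ \text{ (light)},\qquad w\le C\delta e^{0.26L}\ \text{ (heavy)}. \tag{17}$$
A heavy pulse satisfies
$$n_1>0.7L,\qquad n_2>0.7L,\qquad n_3>5.7L. \tag{18}$$

Put $T_n=E_{0,n}\sum_{j\le n}\xi_j$. By Lemma 3.1,
$$H_n=v(\theta_n)\big(Y_n-\sigma(\psi(\theta_n))\big)+T_n-T_{n-1}. \tag{19}$$
Call a time $i$ *quiet* if no heavy pulse ends in $[i-1/\gamma_i,\,i]$.

*Lemma 7.6:* If $i$ is quiet, then $|T_i-T_{i-1}|\le C\delta$. If in addition $n\ge i$ and no heavy pulse ending by time $n$ covers $i$, then
$$T_n-T_i=E_{0,n}\sum_{i<j\le n}\xi_j+O(\delta).$$

*Proof:* Let $U_l=E_{0,l}[\sum_{j\le l}\xi_j\mid X_l=0]$ and $d_l=|U_l-U_{l-1}|$. With $\lambda_0=e^{-0.02/108}$, put
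$$M_l=1+\sum_{j\le l}\lambda_0^{l-j}d_j .$$
Since $|U_l|\le K_1l$, we always have $M_l\le C(1+l)$.

Given $X_l=0$, either $X_{l-1}=0$ or a pulse ends at $l-1$. If all such pulses are light, (17) gives
$$d_l\le\sum_{s+r=l-1}w\Big(K_1r+\sum_{s<j<l}d_j\Big)\le C\delta M_{l-1}.$$
For small $\delta$, it follows that $M_l\le1+\lambda M_{l-1}$, where $\lambda=(1+\lambda_0)/2$. For large $n_0$, we have $i\lambda^{1/\gamma_i}\le1$ for all $i$. Hence $M_{i-1},M_i\le C$ at quiet times.

Next, condition on the pulse covering $i$, if there is one. At most $(108L)^2$ pulses of size $L$ cover a given time. If they are all light, the same calculation gives
$$\Big|E_{0,n}\sum_{j\le i}\xi_j-U_i\Big|\le C\delta M_i .$$
Apply this to the pairs $(i,n)$, $(i,i)$ and $(i-1,i-1)$. ∎

*Proof (Theorem 6.1(a),(b)):* If the parameter is frozen, then $n_1n_2=0$, so every pulse is light. By Lemma 7.6, the scores are bounded.

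Let $Z_i$ be the total relative weight of the paths with $X_i=0$. Then $R_i=Z_i/Z_{i-1}$ satisfies
$$R_i=1+\sum_{s+r=i-1}w\prod_{s<l<i}R_l^{-1}. \tag{20}$$
For any finitely supported initial law, $R_l^{-1}\in[0,1]$, and (20) holds once the initial excursions have ended.

For two such laws, the differences $d_i=|R_i^{-1}-R_i'^{-1}|$ therefore eventually satisfy $d_i\le C\delta\sum_{l<i}\lambda_0^{i-l}d_l$. Consequently,
$$\sum_{l\le n}\lambda_0^{n-l}d_l\le C(\mu,\mu')\lambda^n.$$
The filter odds of a running pulse against state $0$ are $w\prod_{s<l\le n}R_l^{-1}$. Summing their differences proves (a).

For (b), regard $\psi$ and the four stage values of $\varphi$ as independent complex variables. In a neighborhood of fixed radius around the curve traced by $\theta$, we have $|w|\le C\delta e^{-0.03L}$. For the initial state $0$, induction in (20) gives $R_i=1+O(\delta)$. The total relative weight is $Z_n(1+O(\delta))$. Its logarithm, divided by $n$, is thus holomorphic and $O(\delta)$.

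For real values of the variables, the logarithm of the weight between two visits to $0$ is superadditive. So $n^{-1}\log Z_n$ converges by Kingman's theorem. This applies here because the law started at $0$ is absolutely continuous with respect to the stationary law. Vitali's theorem then gives convergence of all derivatives. Hence
$$\ell=\bar p\,\psi-\log(1+e^\psi)+O(\delta)\quad\text{in }C^2(\Theta),$$
where $\bar p\ge1-\varepsilon$ is the frequency of ones.

The second derivative of the main term is
$$v'(\bar p-\sigma(\psi))-v^2\sigma(\psi)(1-\sigma(\psi)).$$
Its first summand is non-positive, since $v'\le0$ and $v'$ vanishes beyond $\bar b$. Thus $\ell''<0$ when $\delta$ is small enough. Finally, $\mathbb E[L_n(\theta)/L_n(\theta^*)]=1$ implies $\ell(\theta)\le\ell(\theta^*)$. ∎

*Proof (Theorem 6.1(c)):* Under $\theta^*$, the conditional probability of $Y_j=0$ is at most $\varepsilon$. By the maximal inequality for exponential supermartingales,
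$$\#\{m<j\le n:Y_j=0\}\le2\varepsilon(n-m)+\varepsilon/\gamma_m\quad\text{for all }m\le n, \tag{21}$$
except with probability $\sum_me^{-\varepsilon/\gamma_m}$. This sum tends to zero as $n_0\to\infty$. The rest of the argument is deterministic on the event (21).

Consider a stretch of $O(1/\gamma_m)$ quiet times after $m$, during which $\theta_j\le\bar b$. By (15), (19), (21), Lemma 7.6 and Gronwall's inequality, the estimate follows $\dot\theta=v(\theta)$ up to $o(1)$. Take $I=[-3,-2]$. No pulse is heavy before the estimate reaches $0$, so the estimate first reaches $-2$.

We proceed by induction over cycles. At the start $m$ of a cycle, write $\gamma=\gamma_m$ and $t_j=\gamma(j-m)-2$, and assume the following.

(i) $\theta_m\in[-2,-2+3\gamma]$, and $\theta_j<0$ for all times $j\in[m-1250/\gamma,\,m]$.

(ii) The earlier times with $\theta_j\in[101,102]$ are covered by intervals of at most $2.1/\gamma$ steps. Each of these is followed by a longer stretch without such visits.

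Steps 1 and 2 maintain (ii) as the cycle proceeds. Under (ii), every pulse has $n_2\le L/2+2.1/\gamma$. By (18), a heavy pulse thus has $L<10.5/\gamma$, and lasts fewer than $1134/\gamma$ steps. By (i), it either ends before $m-100/\gamma$, or has all steps counted by $n_1$ and $n_2$ after $m$.

*Step 1. For $-2\le t_j\le107$, time $j$ is quiet and $\theta_j=\bar\theta(t_j)+o(1)$.*

Until the first non-quiet time, the estimate follows $\bar\theta$. Its visits to $[0,1]$ and $[101,102]$ occur at values of $t_j$ in the $o(1)$-neighborhoods $I_1$ and $I_2$ of these intervals.

Consider a heavy pulse in this cycle, and put $l=\gamma L$. By (18), the midpoints of its stages 1 and 2 lie in $I_1$ and $I_2$. They are $101l$ apart, so $l\ge100/101-o(1)$. The pulse cannot end before
$$101+0.5\,l+5.7\,l-o(1)>107 .$$
This proves the claim.

*Step 2. For $t_j\le1400$, we have $\theta_j\le\bar b$ and the projection is inactive. For $109\le t_j\le1400$, we have $\theta_j\le-3$.*

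Assume this up to time $n$, where $t_n\le1400$. We prove it for $n+1$. Since time $m$, visits to $[0,1]$ have occurred only in $I_1\cup J$, and visits to $[101,102]$ only in $I_2\cup J$, where $J=[107,109]$. Each heavy pulse of this cycle is therefore of one of two types.

- A *long* pulse has stage 1 meeting $I_1$. Then $l<1.5$, so it starts between $t=-1$ and $t=2$. Its stage 2 meets exactly one of $I_2$ and $J$. In either case, using the calculation of Step 1 for $I_2$, it covers $[2,107]$.
- A *short* pulse has stage 1 meeting $J$. Then stage 2 also meets $J$, and its gap lies in $J$. The sizes of all short pulses on one path sum to at most $0.03/\gamma$.

No heavy pulse covers $m$. Thus $P_{0,n}(X_m\ne0)=O(\delta)$, and Lemma 7.6 applies with $i=m$.

Suppose that $t_n\ge108.5$, and condition on $X_m=0$. By (17), the continuations without a long pulse have total weight at most
$$e^{0.3\cdot0.03/\gamma}\prod_{\text{pulses in }(m,n]}\big(1+C\delta e^{-0.04L}\big)\le e^{(0.009+o(1))/\gamma}.$$

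Compare this with the single complete pulse of size $\lfloor1/\gamma\rfloor$ starting at the time nearest to $t=0$. Use Step 1 for its stages 1 and 2, and $\varphi\ge1$ for its stage 3. By (16) and (21), its weight is at least
$$\delta\exp\frac{0.95+0.95+6-7.75-o(1)}{\gamma}=e^{(0.15-o(1))/\gamma}.$$
So for $t_n\ge108.5$, the posterior probability $\pi_n$ of a long pulse is $1-o(1)$.

We now bound the scores, for any $n$ in the range of the induction. Since $\chi'\le0$, (16) shows that on every path
$$\gamma\sum_{m<j\le n}\xi_j\le1402\sup|f'|+o(1).$$
A long pulse covers the passage of $\theta_j$ through the support of $\chi'$. By (14), (21) and Step 1, the bound on such a path is lower by $K$. On every path, the same sum is at least $-1402K_1$.

Insert these estimates in (19), and use Lemma 7.6. By (15) and summation by parts, replacing $\gamma_j$ by $\gamma$ costs $o(1)$. The value before projection therefore satisfies
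$$-2-1402(1+K_1)-o(1)\ \le\ \theta_{n+1}\ \le\ \bar b-2-K\pi_n+o(1).$$
It lies in the interior of $\Theta$ and below $\bar b$. For $t_n\ge108.5$, it is at most $-5+o(1)$. This closes the induction in Step 2.

*Step 3. The cycle restarts.*

All heavy pulses of this cycle end by $t=109+1134<1398$. From $t=1399$ on, all times are therefore quiet as long as the estimate is negative. The estimate follows $\dot\theta=1$ and first reaches $-2$ at a time $m'$ with $\gamma(m'-m)=O(1)$.

At that time it has been negative for at least $1290/\gamma$ steps. Since $\gamma_{m'}/\gamma=1-o(1)$, property (i) holds at $m'$. Adding $I_2$ and $J$ to the earlier intervals gives (ii).

There are consequently infinitely many cycles. In each, the estimate exceeds $102$ and then falls to $-3$ or below, while $\theta_n\le\bar b<\theta^*$ throughout. ∎

## VIII. CONCLUSION

Validity of the ODE method on the whole parameter set depends on how strongly the hidden chain penalizes long excursions. An exponential penalty, even under the one-step Doeblin condition, can be overcome by a moving parameter, and RML may then fail although its ODE is globally stable. Under Conditions 4.1–4.3, revisions of past scores are $o(n)$ for every parameter sequence, and gains of order $1/n$ need no mixing of the data. Theorem 4.1 gives no rate of convergence, and it does not assert that the stationary point is unique.
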